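\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\typ}{typ}
\DeclareMathOperator{\seq}{seq}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{\bf Lower bounds on the support of optimal designs for multivariate crossover trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to a relabelling of the treatments, an orthogonal array of Type $I$ uses a single type of treatment sequence, whatever the number $g$ of responses. We determine how much of this economy survives when all approximate crossover designs compete and the within-subject covariance matrix is known but arbitrary. For $p\ge 2g+5$ periods and $t\ge2$ treatments, the largest number of types that an optimal design for the direct effects can require is exactly $g^2+1$ under the trace criterion, and exactly $g(3g+1)/2$ under the $A$- and $D$-criteria. In the same range, at least $g^2t(t-1)/2$ distinct sequences can be necessary. For $p\ge7$, the largest number of types is $2$ under proportional covariance, and $3$ (trace) or $4$ ($A$ and $D$) under bivariate generalized Markov-type covariance. If a fixed efficiency in $(0,1)$ is accepted in place of optimality, the worst-case number of types is of order $\min(g,p)$.
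\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Approximate design; Correlated response; Markov-type covariance; Orthogonal arrays; Support size; Trace optimal.}

\section{Introduction}

Many crossover trials record several responses in each period, for example two blood pressures or the expression levels of a panel of genes. \citet{NM24} studied the design of such trials for $g$ correlated responses, $t$ treatments and $p=t$ periods. They proved that an orthogonal array $OA_I(\lambda t(t-1),t,t,2)$ is trace optimal among binary designs under a proportional covariance structure. They also found it highly efficient in that class for several generalized Markov-type covariances. An attractive feature of this design is that it does not grow with $g$. All its sequences are relabellings of one sequence, that is, they are of one \emph{type}.

The natural way to improve these results is to drop the restriction to binary designs and to allow any cross-covariance. For one response this costs very little. \citet{Kus97} showed that the proportions of a symmetric optimal design solve a single linear equation, so two types suffice for every $p$, $t$ and covariance matrix. One may therefore hope that a mixture of a few relabelled arrays is optimal, or at least efficient, for any number of responses.

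We show that this is true for the two structures of \citet{NM24} and false in general, and we find the number of types that is needed. It is quadratic in $\min(g,p)$ for optimality and linear in $\min(g,p)$ for any fixed efficiency. These are worst-case statements about approximate designs with a known covariance matrix. The matrices that give the lower bounds are constructed for the purpose, and we do not claim that they are stationary.

Several earlier works are closely related. \citet{KM00a} proved the optimality of Type $I$ arrays among binary designs for one response, and \citet{NM23} treated uncorrelated responses. We use the symmetrization argument and the linear optimality equations of \citet{Kus97}. His method was carried over to models with several sets of nuisance effects by \citet{KM00b}, \citet{BD14} and \citet{Zhe15}, always for one response. Our upper bounds come from the classical Carath\'eodory count for parameter subsystems \citep[Chapter 8]{Puk93} and from the sparsification theorem of \citet{dCHS16}, which extends that of \citet{BSS12}. The main work lies in the lower bounds. Here the design points cannot be chosen to suit the example: they are the treatment sequences, the carryover incidence is a shift of the direct incidence, and only the covariance matrix is free. We know of no earlier lower bound on the number of types for multivariate crossover designs.

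The contributions of this article are (i) the exact worst-case number of types under the trace, $A$- and $D$-criteria, for the proportional and Markov-type structures when $p\ge7$ and for general covariance when $p\ge2g+5$, (ii) a lower bound on the number of distinct sequences, which in the latter range is sharp up to a factor tending to two as $g$ grows if $t$ is a prime power, and (iii) bounds of matching order on the number of types needed for a given efficiency, for all $g$, $p$ and $t$.

\section{The model and its covariance structures}

Let $t\ge2$, $p\ge3$ and $g\ge1$. For a sequence $s\in\{1,\dots,t\}^p$, let $T_s$ be its $p\times t$ incidence matrix. Let $\psi$ be the $p\times p$ matrix with ones in the positions $(i,i-1)$ and zeros elsewhere. We write $\one$ and $J$ for a vector and a matrix of ones, $e_i$ for a coordinate vector, $H_t=I_t-J/t$, and $\preceq$ for the Loewner order. The $gp$ observations on a subject who receives $s$, stacked by response, follow the model of \citet{NM24},
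\begin{equation}
y=(I_g\otimes T_s)\tau+(I_g\otimes\psi T_s)\rho+\alpha+(I_g\otimes\one_p)\beta+\epsilon .
\end{equation}
Here $\tau,\rho\in\R^{gt}$ are the direct and carryover effects, $\alpha\in\R^{gp}$ contains the intercepts and period effects, and $\beta\in\R^g$ is a fixed effect specific to the subject. Different subjects are uncorrelated, and $\epsilon$ has a known positive definite covariance matrix $\Sigma$. Two special structures are of interest.

\begin{description}
\item[Proportional structure:] $\Sigma=\Gamma\otimes V$, with $\Gamma$ and $V$ positive definite.
\item[Generalized Markov-type structure:] $g=2$ and
\[
\Sigma=\begin{bmatrix}V_1&\omega V_1\\ \omega V_1&\omega^2V_1+V_2\end{bmatrix},
\]
where $\omega\ne0$ and $V_1,V_2$ are positive definite multiples of correlation matrices.
\end{description}

Eliminating the subject effect leaves the matrix $W$ defined by
\[
y'Wy=\min_\beta\,\{y-(I_g\otimes\one_p)\beta\}'\Sigma^{-1}\{y-(I_g\otimes\one_p)\beta\}.
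\]
It is nonnegative definite with kernel $\R^g\otimes\one_p$. Every such matrix occurs, as one sees by taking $\Sigma=W^++I_g\otimes J$. Its $p\times p$ blocks are denoted by $W_{kl}$. For one response with covariance $V$ we write $V^*$ for $W$, so that $V^*=(H_pVH_p)^+$.

A \emph{design} $\xi$ is a probability distribution $(\xi_s)$ on the sequences. With $\|y\|_W^2=y'Wy$, its information matrix for the direct effects is given by
\begin{equation}\label{eq:C}
\tau'C_\xi\tau=\min_{\rho,\alpha}\sum_s\xi_s\,\|(I_g\otimes T_s)\tau+(I_g\otimes\psi T_s)\rho+\alpha\|_W^2 .
\end{equation}
An exact design with $n$ subjects and proportions $\xi_s$ has information matrix $nC_\xi$. The range of $C_\xi$ lies in the contrast space $\cC=\R^g\otimes\one_t^\perp$.

For $-\infty\le\theta\le1$, let $\phi_\theta$ be the power mean of order $\theta$ of the eigenvalues of a nonnegative definite matrix. It is continuous, concave, Loewner increasing and positively homogeneous, and it is nondecreasing in $\theta$ \citep[Chapter 6]{Puk93}. Let $\Phi_\theta(\xi)$ be its value at the restriction of $C_\xi$ to $\cC$. The choices $\theta=1,0,-1,-\infty$ give the trace, $D$-, $A$- and $E$-criteria. Optimality always refers to the class of all designs, and the \emph{efficiency} of $\xi$ is $\Phi_\theta(\xi)/\max\Phi_\theta$.

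Two sequences have the same \emph{type} if they differ by a permutation of the treatment labels. We write $\typ_\theta(\Sigma)$ for the least number of types, and $\seq_\theta(\Sigma)$ for the least number of sequences, in the support of a $\Phi_\theta$-optimal design.

\section{The support of optimal and efficient designs}

Put $K_s=T_sH_tT_s'$ and $K_\xi=\sum_s\xi_sK_s$. The $(i,j)$ entry of $K_s$ is $1-1/t$ if $s_i=s_j$ and $-1/t$ otherwise, so $K_s$ depends only on the type of $s$. For a nonnegative definite $p\times p$ matrix $K$, let $N(K)$ be the symmetric $2g\times2g$ matrix with blocks
\[
N_{11}=\big(\tr W_{kl}K\big)_{kl},\qquad N_{21}=\big(\tr\psi'W_{kl}K\big)_{kl},\qquad N_{22}=\big(\tr\psi'W_{kl}\psi K\big)_{kl}.
\]
If $K=\sum xx'$, its quadratic form at $(a,b)\in\R^g\times\R^g$ is $\sum\|a\otimes x+b\otimes\psi x\|_W^2$. Let $M(K)=N_{11}-N_{21}'N_{22}^-N_{21}$, so that $a'M(K)a$ is the minimum of this form over $b$. For every $g\times g$ matrix $X$,
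\begin{equation}\label{eq:MX}
M(K)\preceq M_X(K):=\begin{bmatrix}I&X'\end{bmatrix}N(K)\begin{bmatrix}I\\X\end{bmatrix}.
\end{equation}
Equality holds if and only if $X$ solves the consistent system
\begin{equation}\label{eq:normal}
N_{21}(K)+N_{22}(K)X=0 .
\end{equation}

Call $\xi$ \emph{pairwise symmetric} if, for all $i$ and $j$, the distribution of $(s_i,s_j)$ is invariant under relabelling. Any weights on the types are realized by such a design: take one sequence of each type and relabel it by all $t!$ permutations. It is enough to use the $\lambda t(t-1)$ permutations that form an $OA_I(\lambda t(t-1),t,t,2)$. For a prime power $t$, the affine maps of the field of order $t$ give $\lambda=1$.

The next two lemmas are proved in Appendix~\ref{app:info}. In Lemma~\ref{lem:sym} and Lemma~\ref{lem:usc}(i), $W$ may be any nonnegative definite matrix with $W(I_g\otimes\one_p)=0$.

\begin{lemma}\label{lem:sym}
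Every design satisfies $\Phi_\theta(\xi)\le\phi_\theta(M(K_\xi))/(t-1)$, with equality if $\xi$ is pairwise symmetric.
\end{lemma}

\begin{lemma}\label{lem:usc}
Let $\mathcal D$ be the class of designs with at most $k$ types, or with at most $k$ sequences.
\begin{enumerate}
\item[(i)] The maximum of $\Phi_\theta$ over $\mathcal D$ is attained, and it is upper semicontinuous in $W$.
\item[(ii)] The set of matrices $\Sigma$ for which $\mathcal D$ contains no optimal design is open.
\end{enumerate}
\end{lemma}

The optimal value is positive for every $\Sigma$. Indeed, the uniform distribution on all sequences has $K=(1-1/t)I$, and $\psi e_p=0$ gives $a'M(K)a\ge(1-1/t)\|a\otimes e_p\|_W^2>0$ for $a\ne0$.

\subsection{Proportional and generalized Markov-type structures}

Under these two structures a bounded number of types suffices.

\begin{thm}\label{thm:struct}
Let $-\infty\le\theta\le1$. Under the proportional structure, $\typ_\theta(\Sigma)\le2$. Under the generalized Markov-type structure, $\typ_1(\Sigma)\le3$, and $\typ_\theta(\Sigma)\le4$ for $\theta<1$. If $p\ge7$ and $\theta>-\infty$, each bound is attained for every $t\ge2$.
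\end{thm}

\begin{proof}
The bounds are proved in Appendix~\ref{app:info}, and their attainment in Appendix~\ref{app:exact}.
\end{proof}

\subsection{General covariance structure}

For an arbitrary covariance matrix the relevant number is
\[
\nu_\theta=\begin{cases}g^2+1,&\theta=1,\\ g(3g+1)/2,&\theta<1.\end{cases}
\]
Both expressions equal $2$ when $g=1$, in agreement with \citet{Kus97}.

\begin{thm}\label{thm:upper}
For every $\Sigma$ and $-\infty\le\theta\le1$,
\[
\typ_\theta(\Sigma)\le\min\Big\{\nu_\theta,\ \binom p2+1\Big\}.
\]
If an $OA_I(\lambda t(t-1),t,t,2)$ exists, then $\seq_\theta(\Sigma)\le\lambda t(t-1)\typ_\theta(\Sigma)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

Our main result is the following converse. It covers all designs, symmetric or not.

\begin{thm}\label{thm:lower}
Let $g\ge1$, $t\ge2$, $p\ge7$ and $-\infty<\theta\le1$, and put
\[
r=\min\Big\{\nu_\theta-1,\ \binom{p-4}2\Big\}.
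\]
There is a nonempty open set of covariance matrices $\Sigma$ on which
\[
\typ_\theta(\Sigma)\ge r+1\qquad\text{and}\qquad\seq_\theta(\Sigma)\ge r\,t(t-1)/2 .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The construction starts from a proportional structure for which an exponentially large family of two-treatment types is tied in the optimality condition. A perturbation of the covariance then keeps the ties but imposes $r$ independent linear equations on the weights.

If $p\ge2g+5$, then $\binom{p-4}2\ge g(2g+1)\ge\nu_\theta$. In this range, for $-\infty<\theta\le1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\max_\Sigma\typ_\theta(\Sigma)=\nu_\theta ,
\]
and, when $t$ is a prime power,
\[
\tfrac12(\nu_\theta-1)\,t(t-1)\le\max_\Sigma\seq_\theta(\Sigma)\le\nu_\theta\,t(t-1).
\]
For every $p\ge7$ the two maxima have orders $\min(g,p)^2$ and, for prime powers, $t^2\min(g,p)^2$. In particular, for $p=t$ and $g\ge t$, an exact design may need a number of subjects of order $t^4$ to attain the approximate optimum. The orthogonal array of index one has $t(t-1)$ subjects.

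\subsection{Designs of a given efficiency}

Theorem~\ref{thm:lower} does not say how much is lost by using fewer types. The next theorem shows that the loss can be almost total, and gives the order of the number of types that prevents this.

\begin{thm}\label{thm:eff}
Let $g\ge1$, $p\ge3$, $t\ge2$ and $-\infty\le\theta\le1$.
\begin{enumerate}
\item[(a)] For every $\Sigma$ and $0<\varepsilon<1$, some design with at most $C\varepsilon^{-2}\min(g,p)$ types has efficiency at least $1-\varepsilon$. Here $C$ is an absolute constant.
\item[(b)] For every $0<\eta<1$ there is a constant $c>0$, depending only on $\eta$, with the following property. For some $\Sigma$, every design with at most $c\min(g,p)$ types has efficiency at most $\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the following result of \citet[Corollary 16 of the arXiv version]{dCHS16}. If $B$ is a convex combination of nonnegative definite $m\times m$ matrices, then some convex combination $\tilde B$ of $O(m/\varepsilon^2)$ of them satisfies $(1-\varepsilon)B\preceq\tilde B\preceq(1+\varepsilon)B$.

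Apply it, with the type weights of an optimal design $\xi$, to the matrices $N(K_s)$ if $g\le p$ and to the matrices $K_s$ otherwise. In both cases the new weights give a matrix $\tilde K$ with $N(\tilde K)\succeq(1-\varepsilon)N(K_\xi)$. Hence $M(\tilde K)\succeq(1-\varepsilon)M(K_\xi)$, and Lemma~\ref{lem:sym} gives (a). Part (b) is proved in Appendix~\ref{app:eff}.
\end{proof}

Thus no mixture of a bounded number of relabelled arrays has an efficiency guarantee that is uniform in $g$ and $p$, even if its types and weights are chosen with full knowledge of $\Sigma$.

\section{Illustration in a $3\times3$ trial}

The gene expression trial considered by \citet{NM24} has $p=t=3$. At this size the Markov-type structure can already require three types. Take $\omega=1/\sqrt2$, $V_2=\frac32V_R$ and
\[
V_1=\frac18\begin{bmatrix}8&7&4\\7&8&3\\4&3&8\end{bmatrix},\qquad
V_R=\frac1{12}\begin{bmatrix}12&11&2\\11&12&5\\2&5&12\end{bmatrix}.
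\]
The responses have variances $1$ and $2$, and correlation $1/2$ within a period. These values are chosen for illustration and are not estimated from the trial. We have
\[
V_1^*=\begin{bmatrix}5&-4&-1\\-4&4&0\\-1&0&1\end{bmatrix},\qquad
V_R^*=\begin{bmatrix}7&-8&1\\-8&10&-2\\1&-2&1\end{bmatrix}.
\]
By \eqref{eq:markov} below, $\tr M(K)$ is the sum of the univariate values of $M(K)$ for $V_1$ and $V_R$. Apply \eqref{eq:MX} to each with $X=1$. Since
\[
(I+\psi)'(V_1^*+V_R^*)(I+\psi)=12\,e_2e_2'+2(e_1-e_3)(e_1-e_3)',
\]
the sum of the two bounds at $K_s$ is $12$ if $s_1\ne s_3$ and $8$ otherwise. Hence $\tr M(K_\xi)\le12$. Equality holds exactly when $\xi$ is supported on the types $ABC$, $AAB$ and $ABB$, with weights $w_1,w_2,w_3$ that satisfy the two equations \eqref{eq:normal}. These are
\[
-2w_1+7w_2+w_3=0,\qquad -4w_1+17w_2-w_3=0 .
\]
Every trace optimal design therefore has type weights $(2/3,1/6,1/6)$. One such design has $36$ subjects, four on each sequence of type $ABC$ and one on each sequence of the other two types. The orthogonal array has $\tr M=26/5+84/13$, and so its efficiency is $379/390$.

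\section{Conclusion}

We have examined how far the orthogonal array construction for multivariate crossover trials extends to the class of all approximate designs. The findings are as follows.
\begin{enumerate}
\item Under the proportional and generalized Markov-type structures, two to four types of sequences suffice for optimality.
\item Under general covariance with $p\ge2g+5$, the worst case requires exactly $g^2+1$ types for trace optimality, and exactly $g(3g+1)/2$ types for $A$- or $D$-optimality.
\item For any fixed efficiency in $(0,1)$, the worst-case number of types has order $\min(g,p)$.
\end{enumerate}
When $\binom{p-4}2<\nu_\theta-1$, our bounds leave a gap in the exact value. We have also not settled exact $E$-optimality, the factor of about two in the number of sequences, or the corresponding questions for stationary covariances.

\appendix

\section{Information matrix and upper bounds}\label{app:info}

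For a $p\times p$ matrix $G$, put $\Lambda_\xi(G)=\sum_s\xi_sT_s'GT_s$. Then $\tr H_t\Lambda_\xi(G)H_t=\tr GK_\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Let $\bar C$ be the $g\times g$ matrix of the traces of the $t\times t$ blocks of $C_\xi$. In \eqref{eq:C} take $\tau=a\otimes u$, $\rho=b\otimes u$ and $\alpha=0$, and sum over an orthonormal basis of vectors $u$ of $\one_t^\perp$. Minimizing over $b$ gives $\bar C\preceq M(K_\xi)$. The average of $C_\xi$ over all relabellings is $\bar C\otimes H_t/(t-1)$. Concavity and monotonicity of $\phi_\theta$ now give the inequality.

Let $\xi$ be pairwise symmetric. We may take $\rho\in\cC$ in \eqref{eq:C}, since $\psi T_s\one_t=\psi\one_p$ is absorbed by $\alpha$. For $\tau,\rho\in\cC$ the choice $\alpha=0$ is a minimizer, because $\sum_s\xi_sT_s=J/t$. Each $\Lambda_\xi(G)$ is completely symmetric, so $H_t\Lambda_\xi(G)H_t=(\tr GK_\xi)H_t/(t-1)$. The quadratic form in $(\tau,\rho)$ thus has matrix $N(K_\xi)\otimes H_t/(t-1)$, and $C_\xi=M(K_\xi)\otimes H_t/(t-1)$.
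\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:usc}]
At a given pair $(\xi,W)$, the minimizer in \eqref{eq:C} can be chosen linear in $\tau$. Using the same linear map at other pairs gives a continuous upper bound for $C_\xi$ that is exact at the given pair. So $\Phi_\theta$ is jointly upper semicontinuous, and (i) follows because $\mathcal D$ is compact.

If $(1+\varepsilon)^{-1}\Sigma\preceq\tilde\Sigma\preceq(1+\varepsilon)\Sigma$, then the values of $\Phi_\theta(\xi)$ under $\Sigma$ and $\tilde\Sigma$ differ by a factor of at most $1+\varepsilon$, for every $\xi$. Together with (i), this gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi$ be optimal, and let $X$ solve \eqref{eq:normal} at $K_\xi$. Give the types nonnegative weights $w_s$ and put $K=\sum w_sK_s$. Minimize $\sum w_s$ subject to \eqref{eq:normal} at $K$ and to $M_X(K)=M(K_\xi)$. If $\theta=1$, require only that these last two matrices have the same trace.

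This linear program has $\nu_\theta$ equality constraints, so it has a solution with at most $\nu_\theta$ positive weights. The total weight is at most one, since the weights of $\xi$ are feasible. It is positive, since $M(K_\xi)\ne0$. By \eqref{eq:normal} we have $M(K)=M_X(K)$. After normalizing the weights, Lemma~\ref{lem:sym} gives a pairwise symmetric design that is at least as good as $\xi$.

All the $K_s$ have the same diagonal, so Carath\'eodory's theorem gives the bound $\binom p2+1$. Relabelling by the orthogonal array gives the last assertion.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:struct}]
Let $m_V(K)$ denote $M(K)$ for one response with covariance $V$. Under the proportional structure, $W=\Gamma^{-1}\otimes V^*$ and $M(K)=m_V(K)\Gamma^{-1}$. So $\typ_\theta(\Sigma)=\typ_\theta(V)\le2$.

Under the Markov-type structure, put $U=\left[\begin{smallmatrix}1&0\\-\omega&1\end{smallmatrix}\right]$. Then $(U\otimes I)\epsilon$ has covariance $\diag(V_1,V_2)$. Hence $W=(U\otimes I)'\diag(V_1^*,V_2^*)(U\otimes I)$ and
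\begin{equation}\label{eq:markov}
M(K)=U'\diag\{m_{V_1}(K),m_{V_2}(K)\}\,U .
\end{equation}
The preceding linear program now needs only the two univariate equations \eqref{eq:normal}, together with two equations that fix $m_{V_1}$ and $m_{V_2}$. For $\theta=1$ the latter two are replaced by one that fixes $m_{V_1}+(1+\omega^2)m_{V_2}$.
\end{proof}

\section{Lower bounds for optimal designs}\label{app:exact}

Let $p\ge7$ and $L=I-\psi$. Let $\cF$ be the set of sequences with
\[
s_1=s_2=s_p\ne s_3=s_4,\qquad s_i\in\{s_1,s_3\}\quad(5\le i\le p-1).
\]
Let $\cP$ be the convex hull of $\{K_s:s\in\cF\}$, let $K_*$ be the average of these matrices, and let $\cN$ be the span of their differences.

For $s\in\cF$ put $\sigma_i=1$ if $s_i=s_1$ and $\sigma_i=-1$ otherwise. Then $(K_s)_{ij}=(1+\sigma_i\sigma_j)/2-1/t$. The monomials $1$, $\sigma_i$ and $\sigma_i\sigma_j$ $(i<j)$ in the $p-5$ free signs are linearly independent, so
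\[
\dim\cN=(p-5)+\binom{p-5}2=\binom{p-4}2 .
\]

\begin{lemma}\label{lem:base}
There is a nonnegative definite $p\times p$ matrix $W_0$, with kernel spanned by $\one$, such that
\begin{enumerate}
\item[(a)] $\tr L'W_0LK_s$ attains its maximum over all sequences exactly on $\cF$;
\item[(b)] $\tr\psi'W_0LK$ vanishes at $K=K_*$ and is not constant on $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $p-1$ vectors
\begin{gather*}
z_+=e_1+5e_2-e_3-2e_4,\qquad z_-=5e_1+e_2-e_3-e_4,\qquad z_0=2e_1-e_2,\\
z_i=(i+5)e_1-(i+4)e_2+e_3+e_i\quad(5\le i<p),\qquad z_p=(p+2)e_1-(p+1)e_2+e_p .
\end{gather*}
They are linearly independent and orthogonal to $L^{-1}\one=(1,2,\dots,p)'$. For $\lambda_\pm>0$ put
\[
Q=\lambda_+z_+z_+'+\lambda_-z_-z_-'+z_0z_0'+\sum_{i=5}^pz_iz_i',\qquad W_0=(L')^{-1}QL^{-1}.
\]
Then $W_0$ has the required kernel, and $L'W_0L=Q$.

Up to a constant that does not depend on $s$, the value $z'K_sz$ is the sum of the products of the $i$th and $j$th coordinates of $z$ over all $(i,j)$ with $s_i=s_j$. For $z_\pm$ this sum is largest exactly when $s_1=s_2\ne s_3=s_4$. Among such sequences, the sum for $z_0$ is constant. The sum for $z_i$, $5\le i<p$, is $5$ if $s_i\in\{s_1,s_3\}$ and $3$ otherwise. The sum for $z_p$ is $4$ if $s_p=s_1$ and $2$ otherwise. Thus (a) holds whenever $\lambda_+$ and $\lambda_-$ are large.

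We have $\psi'W_0L=R'Q$, where $R=L^{-1}\psi$ has ones strictly below the diagonal and zeros elsewhere. Now
\[
R'z_+=(2,-3,-2,0,\dots,0)',\qquad R'z_-=(-1,-2,-1,0,\dots,0)' .
\]
For every $K\in\cP$ this gives $z_+'KR'z_+=9/t>0$ and $z_-'KR'z_-=-16(1-1/t)<0$. We can therefore take both $\lambda_+$ and $\lambda_-$ large with $\tr R'QK_*=0$.

Finally, the submatrix of $Q$ on the indices $5,\dots,p$ is the identity. So $(R'Q)_{56}=1$ and $(R'Q)_{65}=0$, and the coefficient of $\sigma_5\sigma_6$ in $\tr R'QK_s$ is $1/2$. This proves (b).
\end{proof}

Call a $p\times p$ matrix $E$ \emph{centred} if $E\one=E'\one=0$, and put
\[
\ell_E(K)=\big(\tr\psi'ELK,\ \tr\psi'E'LK,\ \tr L'ELK\big)' .
\]
The next lemma shows that $E$ can make any combination of these functionals detect any direction in $\cP$. The one after it shows that their constant terms on $\cP$ can be adjusted freely.

\begin{lemma}\label{lem:detect}
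If $0\ne\Delta\in\cN$ and $0\ne c\in\R^3$, then $c'\ell_E(\Delta)\ne0$ for some centred $E$. If $c_2=0$, then $E$ can be taken symmetric.
\end{lemma}

\begin{proof}
We have $c'\ell_E(\Delta)=\tr EP$, where $P=c_1L\Delta\psi'+c_2\psi\Delta L'+c_3L\Delta L'$. It is enough to show that $H_pPH_p\ne0$, for then $E=H_pP'H_p$ works. The second assertion follows on replacing $(c_1,0)$ by $(c_1/2,c_1/2)$. This makes $P$ symmetric and does not change $c'\ell_E$ for symmetric $E$.

Suppose that $H_pPH_p=0$, so that any two rows of $P$ differ by a multiple of $\one'$. Let $\delta_1,\dots,\delta_p$ be the columns of the symmetric matrix $\Delta$, and put $\delta_0=0$. By the definition of $\cF$,
\[
\delta_1=\delta_2=\delta_p=-\delta_3=:y,\qquad y_1=y_p=0 .
\]
With the lower triangular matrices $A=c_3L+c_1\psi$ and $B=c_2L-A$, the transposed $i$th row of $P$ is $A\delta_i+B\delta_{i-1}$. The first three are $Ay$, $Ay+By$ and $-Ay+By$. All three have first coordinate zero, so they are equal. Hence $Ay=By=0$.

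If $A\ne0$, then $A$ is injective on vectors with last coordinate zero. If $A=0$, then $c_2\ne0$ and $B$ is invertible. In both cases $y=0$. By symmetry of $\Delta$, every $\delta_i$ then has first and last coordinates zero. So all rows of $P$ have first coordinate zero and equal the first row, that is,
\[
A\delta_i+B\delta_{i-1}=0\qquad(1\le i\le p).
\]
If $A\ne0$, induction on $i$ gives $\Delta=0$. If $A=0$, then $\delta_1=\dots=\delta_{p-1}=0$, and also $\delta_p=y=0$. Either case is a contradiction.
\end{proof}

\begin{lemma}\label{lem:shift}
There are centred matrices $D(x)$, linear in $x\in\R^3$ and symmetric when $x_1=x_2$, such that $\ell_{D(x)}(K)=x$ for all $K\in\cP$ and $\ell_{D(x)}(J)=0$.
\end{lemma}

\begin{proof}
Let $D$ be the unique centred matrix that vanishes outside its leading $3\times3$ block and has
\[
D_{11}=0,\qquad D_{13}=x_1,\qquad D_{31}=x_2,\qquad D_{33}=(x_1+x_2+x_3)/2 .
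\]
Only the first three coordinates matter below, and multiples of $(1,1,1)'$ may be ignored. On these coordinates $K=uu'+vv'-\one\one'/t$, with $u=(1,1,0)'$ and $v=(0,0,1)'$. The matrix $L$ sends $u,v,\one$ to $e_1-e_3,\,e_3,\,e_1$, and $\psi$ sends them to $-e_1,\,0,\,-e_1$. Hence $\ell_D(K)=(D_{13},D_{31},2D_{33}-D_{13}-D_{31})'=x$ and $\ell_D(J)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:usc}(ii) it suffices to construct one matrix $W$.

\medskip\noindent\emph{Step 1: independent equations.}
We shall choose centred matrices $E_{kl}$ for $k<l\le g$, and symmetric centred matrices $E_{kk}$ for $k<g$. Form a list $\mathcal G$ consisting of
\[
\psi'W_0L,\qquad \psi'E_{kk}L\ \ (k<g),\qquad \psi'E_{kl}L\ \text{ and }\ \psi'E_{kl}'L\ \ (k<l).
\]
If $\theta<1$, add $L'E_{kk}L$ $(k<g)$ and $L'E_{kl}L$ $(k<l)$. The list has $\nu_\theta-1$ members. Put $f(K)=(\tr GK)_{G\in\mathcal G}$. We claim that the matrices can be chosen so that $f$ has rank $r$ on $\cN$.

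The first coordinate of $f$ is nonzero on $\cN$ by Lemma~\ref{lem:base}(b). Choose the other matrices one at a time, and let $\mathcal U\subseteq\cN$ be the common kernel of the coordinates already chosen. The next matrix $E$ contributes a linear map $A_E:\mathcal U\to\R^j$, with $j\le3$, which depends linearly on $E$. Take $E$ so that $A_E$ has the largest possible rank.

Suppose that $A_E$ is neither injective nor surjective. Pick $\Delta\ne0$ in its kernel and $c\ne0$ orthogonal to its image. Lemma~\ref{lem:detect} gives an admissible $\hat E$ with $c'A_{\hat E}\Delta\ne0$. For small $\varepsilon\ne0$, the image of $A_{E+\varepsilon\hat E}$ contains $A_{\hat E}\Delta$ and vectors close to a basis of the image of $A_E$. Its rank is therefore larger, a contradiction. (This is the usual argument for $1$-generic spaces of matrices; see \citealp{Eis88}.) So each choice lowers $\dim\mathcal U$ by $\min(j,\dim\mathcal U)$, and the claim follows.

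\medskip\noindent\emph{Step 2: a generic target.}
Put $d=(1-1/t)f(J)$. Its first coordinate is $-(1-1/t)\,e_1'W_0e_1$, so $d\ne0$. For a nonempty set $S\subseteq\cF$, let $\aff(S)$ be the affine hull of $\{f(K_s):s\in S\}$. Every neighbourhood of $K_*$ in $\cP$ has an $r$-dimensional image under $f$. Hence there are matrices $K_0\in\cP$, arbitrarily close to $K_*$, with
\begin{align}
f(K_0)&\notin\aff(S)&&\text{whenever }|S|\le r,\label{eq:gen1}\\
f(K_0)&\notin\aff(S)+\R d&&\text{whenever }|S|\le r-1,\label{eq:gen2}
\end{align}
because only finitely many affine spaces of dimension less than $r$ are excluded.

Replace each chosen $E_{kl}$, including those with $k=l$, by $E_{kl}-D(\ell_{E_{kl}}(K_0))$. Replace $W_0$ by $W_0-D(x,x,0)$, where $x=\tr\psi'W_0LK_0$. If $K_0$ is close enough to $K_*$, then $x$ is small. The new $W_0$ is then nonnegative definite with the same kernel. It still satisfies Lemma~\ref{lem:base}(a), since the values on $\cF$ have not changed. Denote the maximum there by $q$.

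From now on $W_0$, $E_{kl}$ and $\mathcal G$ refer to the new matrices, while $f$ and $d$ keep their meaning. By Lemma~\ref{lem:shift},
\begin{equation}\label{eq:newf}
(\tr GK)_{G\in\mathcal G}=f(K)-f(K_0)\quad(K\in\cP),\qquad (1-1/t)(\one'G\one)_{G\in\mathcal G}=d .
\end{equation}
Set $E_{lk}=E_{kl}'$ and $E_{gg}=-\sum_{k<g}E_{kk}$, and define
\[
W=I_g\otimes W_0+\varepsilon\,(E_{kl})_{k,l}.
\]
For small $\varepsilon>0$ this is nonnegative definite with kernel $\R^g\otimes\one_p$, so it arises from a covariance matrix.

For $X=-I$, the left side of \eqref{eq:normal} has entries $\tr\psi'W_{kl}LK$, and $M_X(K)$ has entries $\tr L'W_{kl}LK$. At $K_0$ the former vanish and the latter form $qI_g$. Hence $M(K_0)=qI_g$, and the optimal value of $\Phi_\theta$ is at least $q/(t-1)$.

\medskip\noindent\emph{Step 3: the optimality equations.}
Let $\xi$ be any optimal design. Taking $\rho=-\tau$ and $\alpha=0$ in \eqref{eq:C}, for $\tau\in\cC$, shows that $C_\xi\preceq\tilde C$, where $\tilde C$ has blocks $H_t\Lambda_\xi(L'W_{kl}L)H_t$. Since $\sum_kW_{kk}=gW_0$,
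\[
\frac q{t-1}\le\Phi_\theta(\xi)\le\Phi_1(\xi)\le\frac{\tr\tilde C}{g(t-1)}=\frac{\tr L'W_0LK_\xi}{t-1}\le\frac q{t-1}.
\]
Equality holds throughout. So $\xi$ is supported on $\cF$, and $C_\xi=\tilde C$. If $\theta<1$, equality of the two power means also gives $\tilde C=qI_g\otimes H_t/(t-1)$.

As $C_\xi=\tilde C$, the pair $(\rho,\alpha)=(-\tau,0)$ is a minimizer in \eqref{eq:C} for every $\tau\in\cC$. Differentiating in $\rho$ gives $\Lambda_\xi(\psi'W_{kl}L)H_t=0$ for all $k,l$. Now $W_0$ is the average of the diagonal blocks of $W$, while $\varepsilon E_{kk}=W_{kk}-W_0$ and $\varepsilon E_{kl}=W_{kl}$ for $k\ne l$. Using also the form of $\tilde C$ when $\theta<1$, we obtain
\begin{equation}\label{eq:opt}
H_t\Lambda_\xi(G)H_t=0\qquad(G\in\mathcal G).
\end{equation}
Put $\bar T=\sum_s\xi_sT_s$. Differentiating in $\alpha$ shows that the columns of $L\bar TH_t$ are multiples of $\one_p$. The second row of $L\bar T$ is zero, because $s_1=s_2$ on $\cF$. Hence $L\bar TH_t=0$, and so $\bar T=J/t$.

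\medskip\noindent\emph{Step 4: counting.}
Taking traces in \eqref{eq:opt} and using \eqref{eq:newf} gives $f(K_\xi)=f(K_0)$. By \eqref{eq:gen1}, $\xi$ has at least $r+1$ types.

Since $\bar T=J/t$, all row and column sums of $\Lambda_\xi(G)$ equal $\one'G\one/t$. With \eqref{eq:opt}, this gives $\Lambda_\xi(G)=(\one'G\one/t^2)J$. Fix treatments $a\ne b$, and let $S_{ab}$ be the set of sequences in the support of $\xi$ that use these two treatments. Only these sequences contribute to the $(a,b)$ and $(b,a)$ entries of $\Lambda_\xi(G)$. For $s\in S_{ab}$, these two entries of $T_s'GT_s$ add up to
\[
\one'G\one-\tr GT_sT_s'=(1-1/t)\one'G\one-\tr GK_s .
\]
By \eqref{eq:newf} it follows that
\[
\sum_{s\in S_{ab}}\xi_s\,\{d-f(K_s)+f(K_0)\}=\frac{2d}{t(t-1)} .
\]
As $d\ne0$, the set $S_{ab}$ is nonempty, and $f(K_0)\in\aff(S_{ab})+\R d$. By \eqref{eq:gen2}, $|S_{ab}|\ge r$. The $t(t-1)/2$ sets $S_{ab}$ are disjoint, which completes the proof.
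\end{proof}

\begin{proof}[Proof of attainment in Theorem~\ref{thm:struct}]
For the proportional structure, take $V$ from Theorem~\ref{thm:lower} with $g=1$.

For the Markov-type structure, repeat the preceding proof with $g=2$ and $E_{12}=0$, omitting the members of $\mathcal G$ that involve $E_{12}$. The list then has two members if $\theta=1$ and three otherwise, and $\dim\cN\ge3$. We obtain a matrix $W=\diag(W_{11},W_{22})$ that requires three or four types, respectively.

Let $v_k$ be the vector of diagonal entries of $W_{kk}^+$, and put
\[
V_k=W_{kk}^+-\tfrac12(v_k\one'+\one v_k')+\gamma J .
\]
For large $\gamma$ this is positive definite with constant diagonal, and $V_k^*=W_{kk}$. So $\diag(V_1,V_2)$ requires the stated number of types. By Lemma~\ref{lem:usc}(ii), so does the Markov-type matrix with these $V_1,V_2$ and a small $\omega\ne0$.
\end{proof}

\section{Lower bound for efficient designs}\label{app:eff}

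We first build contrasts for which a design with few types has an information matrix of nearly low rank. This suffices for $\theta\le1/2$. The trace criterion does not penalize low rank, so for $\theta>1/2$ we arrange that the carryover effects absorb most of such information.

\begin{lemma}\label{lem:signs}
For $0<\delta<1$ there are $0<b_0<1/2$ and an even integer $\kappa$ with the following property. For every $m\ge1$ and $h=\kappa m$, there is an $h\times m$ matrix $Z$ with entries $\pm1$ such that $Z'\one=0$, $\frac h2I\preceq Z'Z\preceq2hI$, and
\[
\|Z'\one_B\|^2\le\delta h|B|\qquad\text{whenever }|B|\le b_0h .
\]
Here $\one_B$ is the indicator vector of a set $B$ of rows.
\end{lemma}

\begin{proof}
By \citet[Theorem 4.6.1]{Ver18}, the singular values of a $j\times m$ matrix of independent random signs lie within $C_0(\sqrt m+u)$ of $\sqrt j$ with probability at least $1-2e^{-u^2}$, where $C_0$ is an absolute constant. Apply this with $u^2=b_0h\log(e/b_0)+2$ to a random $(h/2)\times m$ matrix $Z_0$ and to all its submatrices with $\lfloor b_0h\rfloor$ rows. There are at most $(e/b_0)^{b_0h}$ of the latter, so all the bounds hold together with probability at least $1-4e^{-2}>0$.

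The ratio $(\sqrt m+u)/\sqrt h$ is arbitrarily small, uniformly in $m$, if $b_0$ is small and $\kappa$ is large. We may thus assume that $\frac h4I\preceq Z_0'Z_0\preceq hI$ and that the submatrices have norm at most $\sqrt{\delta h}$. Let $Z$ consist of $Z_0$ above $-Z_0$. Then $Z'\one_B=Z_0'x$, where $x$ has entries $0,\pm1$ and at most $|B|$ of them are nonzero. The assertions follow.
\end{proof}

We also need the following known form of quantum expanders, in which $\|\cdot\|_F$ is the Frobenius norm. For every $\delta>0$ there is an integer $r_0$ such that, in every dimension $v\ge2$, there are real orthogonal matrices $O_1,\dots,O_{r_0}$ with
\begin{equation}\label{eq:exp}
\Big\|\frac1{r_0}\sum_{j=1}^{r_0}O_jRO_j'-\frac{\tr R}vI\Big\|_F\le\delta\|R\|_F\qquad\text{for all }R\in\R^{v\times v}.
\end{equation}
Indeed, \citet{Kas07} gives generating sets of bounded size for all symmetric groups, with a uniform spectral gap. \citet{Har08} shows that conjugation in an irreducible representation inherits the gap. Use the real $v$-dimensional standard representation of the symmetric group on $v+1$ letters. Adding copies of the identity makes the walk lazy and of fixed degree, and a fixed power of it satisfies \eqref{eq:exp}.

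\begin{proof}[Proof of Theorem~\ref{thm:eff}(b)]
Put $\delta=\eta/2000$ and take $b_0$, $\kappa$ and $r_0$ as above. Let
\[
\gamma=\min\{\sqrt\delta,\ 1/r_0,\ 1/(3\kappa)\},\qquad c=b_0\delta\gamma/4 .
\]
We may assume that $c\min(g,p)\ge1$. Let $m$ be the largest even integer not exceeding $\gamma\min(g,p)$, and put $h=\kappa m$. Then $m\ge4$, $3h\le p$ and $c\min(g,p)\le b_0\delta m/2$. Call a design \emph{small} if it has at most $b_0\delta m/2$ types.

We construct a nonnegative definite $W$ with $W(I_g\otimes\one_p)=0$, and a design $\xi^\circ$ with $\Phi_\theta(\xi^\circ)>0$, such that
\begin{equation}\label{eq:goal}
\Phi_\theta(\xi)\le1792\,\delta\,\Phi_\theta(\xi^\circ)\qquad\text{for every small }\xi .
\end{equation}
This is enough. The matrix $W+\varepsilon I_g\otimes H_p$ arises from a covariance matrix, and the added term does not decrease $\Phi_\theta(\xi^\circ)$. By Lemma~\ref{lem:usc}(i), all small designs have efficiency at most $\eta$ when $\varepsilon$ is small.

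\medskip\noindent\emph{Step 1: small designs have nearly low rank.}
Take $Z$ from Lemma~\ref{lem:signs}. Let $\tilde Z$ be the $p\times m$ matrix whose row $3i-1$ is row $i$ of $Z$, for $i\le h$, and whose other rows are zero. For any design put
\[
F=\tilde Z'K_\xi\tilde Z=\sum_s\xi_s\sum_B(Z'\one_B)(Z'\one_B)' ,
\]
where $B$ runs over the sets $\{i:s_{3i-1}=a\}$, $1\le a\le t$. The partition into these sets depends only on the type of $s$. From $Z'Z\preceq2hI$ we get $\tr F\le2h^2$. In the same way, $\tr\tilde Z'\psi'K_\xi\psi\tilde Z\le2h^2$.

Let $\xi$ be small, and write $F=F_1+F_2$, where $F_1$ collects the terms with $|B|>b_0h$. Each type has at most $1/b_0$ such sets, so $F_1$ has rank at most $\delta m/2$. Also $\tr F_2\le\delta h^2$. The triangle inequality for the nuclear norm and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lowrank}
\tr F^{1/2}\le\tr F_1^{1/2}+\tr F_2^{1/2}\le2h\sqrt{\delta m}.
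\end{equation}

\medskip\noindent\emph{Step 2: a design of full rank.}
For $j\le m$, consider the sequence with treatment $2$ in the periods $3i-1$ for which $Z_{ij}=1$, and treatment $1$ in all other periods. Let $\xi^\circ$ be pairwise symmetric with equal weights on these $m$ types, and put $K^\circ=K_{\xi^\circ}$. Since $Z'\one=0$,
\begin{equation}\label{eq:good}
K^\circ\psi\tilde Z=K^\circ\psi'\tilde Z=0,\qquad \tilde Z'K^\circ\tilde Z=\frac{(Z'Z)^2}{2m}\succeq\mu I,\qquad\mu:=\frac{h^2}{8m}.
\end{equation}

The matrix $W$, and hence $M(K)$, will be block diagonal with respect to groups of responses. A group of $m$ responses receives a block $\vect(Y)\vect(Y)'$, where $Y$ is a $p\times m$ matrix with zero column sums. For this group the quadratic form of $N(K)$ is
\begin{equation}\label{eq:form}
(Ya+\psi'Yb)'K(Ya+\psi'Yb).
\end{equation}

\medskip\noindent\emph{Step 3: the case $\theta\le1/2$.}
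Form $\lfloor g/m\rfloor$ groups with $Y=\tilde Z$. Give each of the fewer than $m$ remaining responses the block $\tilde Z\tilde Z'/m$. By \eqref{eq:good}, $N_{22}(K^\circ)=0$ and $M(K^\circ)\succeq\mu I_g$.

For a small design, $M(K_\xi)\preceq N_{11}(K_\xi)=\diag\{F,\dots,F,(\tr F/m)I\}$. By \eqref{eq:lowrank} and $m\le\sqrt\delta\,g$,
\[
\phi_\theta(M(K_\xi))\le\phi_{1/2}(M(K_\xi))\le\frac{h^2}m\Big(2\sqrt\delta+\frac{\sqrt2\,m}g\Big)^2\le96\,\delta\mu .
\]
Lemma~\ref{lem:sym} now gives \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: the case $\theta>1/2$.}
Take the matrices in \eqref{eq:exp} with $v=m/2$, and put
\[
A_j=\tfrac1{\sqrt2}\begin{bmatrix}I&O_j\end{bmatrix},\qquad B_j=\tfrac1{\sqrt2}\begin{bmatrix}I&-O_j\end{bmatrix},\qquad Y_j=\begin{bmatrix}\tilde ZA_j'&\sqrt\delta\,\psi\tilde ZB_j'\end{bmatrix}.
\]
The rows of $A_j$ and $B_j$ together form an orthonormal basis of $\R^m$. Use each $Y_j$ for $\lfloor g/(r_0m)\rfloor$ groups. These groups contain at least $g/2$ responses. Give the other responses zero blocks.

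Split $a$ and $b$ into halves. Since $\psi'\psi\tilde Z=\tilde Z$, the vector in \eqref{eq:form} is
\[
\tilde Z(A_j'a_1+\sqrt\delta\,B_j'b_2)+\sqrt\delta\,\psi\tilde ZB_j'a_2+\psi'\tilde ZA_j'b_1 .
\]
By \eqref{eq:good}, the form at $K^\circ$ is at least $\mu\|a_1\|^2$. So at least $g/4$ eigenvalues of $M(K^\circ)$ are $\mu$ or more, and
\begin{equation}\label{eq:goodval}
\phi_\theta(M(K^\circ))\ge\phi_{1/2}(M(K^\circ))\ge\mu/16 .
\end{equation}

Now let $\xi$ be small, and define $S_j$ by
\[
a_1'S_ja_1=\min_z\,(A_j'a_1+B_j'z)'F(A_j'a_1+B_j'z).
\]
Take $b_1=0$ when $a_2=0$, and $b=0$ when $a_1=0$. This shows that a group with matrix $Y_j$ contributes at most $\tr S_j+2\delta h^2$ to $\tr M(K_\xi)$.

To bound $\tr S_j$, put $\hat S=A_j'S_jA_j$ and
\[
U=A_j'A_j-B_j'B_j=\begin{bmatrix}0&O_j\\O_j'&0\end{bmatrix}.
\]
Then $\hat S\preceq F$ and $U\hat SU=\hat S$, so also $\hat S\preceq UFU$. The square root is operator monotone. Hence $\hat S^{1/2}\preceq F^{1/2}$ and $\hat S^{1/2}\preceq UF^{1/2}U$, which gives $\tr S_j=\tr\hat S\le\tr F^{1/2}UF^{1/2}U$.

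Write $F^{1/2}=PP'$, let $P_1$ and $P_2$ be the upper and lower halves of $P$, and put $R_i=P_iP_i'$. Then
\[
\tr S_j\le\|P'UP\|_F^2\le4\|P_1'O_jP_2\|_F^2=4\tr R_1O_jR_2O_j' .
\]
The matrices $R_1$ and $R_2$ are the diagonal blocks of $F^{1/2}$. By \eqref{eq:exp} and \eqref{eq:lowrank},
\begin{align*}
\frac1{r_0}\sum_j\tr S_j&\le\frac8m\tr R_1\tr R_2+4\delta\|R_1\|_F\|R_2\|_F\\
&\le\frac2m(\tr F^{1/2})^2+2\delta\tr F\le12\,\delta h^2 .
\end{align*}
There are at most $g/m$ groups, and each $Y_j$ is used equally often. Therefore
\[
\phi_\theta(M(K_\xi))\le\frac1g\tr M(K_\xi)\le\frac{14\,\delta h^2}m=112\,\delta\mu .
\]
Together with \eqref{eq:goodval} and Lemma~\ref{lem:sym}, this proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bailey and Druilhet(2014)]{BD14}
Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for full interaction models. \emph{Ann. Statist.}, 42, 2282--2300.

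\bibitem[Batson et~al.(2012)]{BSS12}
Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 1704--1721.

\bibitem[de Carli Silva et~al.(2016)]{dCHS16}
de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12(1), Article 9. arXiv:1107.0088.

\bibitem[Eisenbud(1988)]{Eis88}
Eisenbud, D. (1988). Linear sections of determinantal varieties. \emph{Amer. J. Math.}, 110, 541--575.

\bibitem[Harrow(2008)]{Har08}
Harrow, A. W. (2008). Quantum expanders from any classical Cayley graph expander. \emph{Quantum Inf. Comput.}, 8, 715--721. arXiv:0709.1142.

\bibitem[Kassabov(2007)]{Kas07}
Kassabov, M. (2007). Symmetric groups and expander graphs. \emph{Invent. Math.}, 170, 327--354. arXiv:math/0505624.

\bibitem[Kunert and Martin(2000a)]{KM00a}
Kunert, J. and Martin, R. J. (2000a). Optimality of type I orthogonal arrays for cross-over models with correlated errors. \emph{J. Statist. Plann. Inference}, 87, 119--124.

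\bibitem[Kunert and Martin(2000b)]{KM00b}
Kunert, J. and Martin, R. J. (2000b). On the determination of optimal designs for an interference model. \emph{Ann. Statist.}, 28, 1728--1742.

\bibitem[Kushner(1997)]{Kus97}
Kushner, H. B. (1997). Optimal repeated measurements designs: the linear optimality equations. \emph{Ann. Statist.}, 25, 2328--2344.

\bibitem[Niphadkar and Mukhopadhyay(2023)]{NM23}
Niphadkar, S. and Mukhopadhyay, S. (2023). Universally optimal multivariate crossover designs. arXiv:2311.13556.

\bibitem[Niphadkar and Mukhopadhyay(2024)]{NM24}
Niphadkar, S. and Mukhopadhyay, S. (2024). Efficient designs for multivariate crossover trials. arXiv:2401.04498.

\bibitem[Pukelsheim(1993)]{Puk93}
Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley, New York.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

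\bibitem[Zheng(2015)]{Zhe15}
Zheng, W. (2015). Universally optimal designs for two interference models. \emph{Ann. Statist.}, 43, 501--518.

\end{thebibliography}

\end{document}
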